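# A Necessary and Sufficient Condition for Bounded Weights in Gradient Learning of In-Parameter-Linear Architectures

Claude

*Autonomous unpublished manuscript*

*Abstract* — We determine which bounded feature sequences make gradient learning of an in-parameter-linear architecture bounded-input bounded-state (BIBS) stable. The condition is geometric and contains no learning rate. Hence LMS, normalized LMS, and their variants with admissible adaptive rates are stable on exactly the same sequences, even in infinite-dimensional kernel spaces. For $n$ weights, we bound the gain with the optimal exponent $3n$, extend the condition to momentum methods, and prove that BIBS stability is equivalent to uniform absolute convergence of noise-free learning. We also give a fixed-memory monitor that stays bounded if and only if the condition holds. No excitation or statistical assumption is used.

## I. Introduction

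BOUNDEDNESS of the weights is a basic requirement on a system that learns in real time. Bukovsky *et al.* [1] studied it for in-parameter-linear nonlinear neural architectures (IPLNAs), which include polynomial units, random functional-link networks, and kernel filters. They sought one BIBS condition that serves many gradient rules, relates boundedness to weight convergence, and can be monitored online.

Their sufficient condition requires every update matrix to be a strict contraction. With two or more weights this cannot hold, because an update leaves unchanged all directions orthogonal to the current feature vector. Their relaxed condition, that the norms be at most one, does not imply boundedness (Section II). The other known results are of the following kinds:

- Persistent excitation gives exponential stability and hence bounded weights [2]. Recent analyses of momentum LMS and ADAM also assume excitation [3], [4].
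- Without excitation, the weights can drift to infinity while the errors stay bounded. Sethares *et al.* [5], the closest predecessor of this work, studied this drift and gave sufficient conditions for boundedness by classifying subspaces according to their excitation.
- Projections onto finitely many hyperplanes stay bounded in any order [6], [7]. Extensions treat certain infinite families of lines [8] and finite families in Hilbert space [9], [10]. For finite families, noise-free trajectories also have finite length [11].
- For general time-variant systems, the classical equivalence of internal and external stability assumes uniform stabilizability and detectability [12]. For gradient learning, these are again excitation conditions.

The purpose of this paper is to give a condition that is both necessary and sufficient for an arbitrary bounded feature sequence (Theorem 1), with the optimal exponent (Theorem 2), its extension to momentum and weight convergence (Theorem 3), and an exact monitor (Theorem 4). To our knowledge, it was not previously known even whether BIBS stability for one constant learning rate implies it for another. The corresponding statement for bounded outputs is false (Section IV).

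Subscripts $k,s,t$ denote sample times, and $[s,t]$ is a window of integers. We write $x^\top z$ for the inner product, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

## II. Background on Gradient Learnings and Hidden Paths

An IPLNA has the output

$$p_k=g_k^\top w_k, \tag{1}$$

where the feature vectors $g_k$, $k\ge0$, do not depend on the weights. They lie in a real Hilbert space of dimension $n\le\infty$ and are scaled so that $\|g_k\|\le1$. For targets $y_k$, the non-momentum gradient rule is

$$w_{k+1}=w_k+\eta_ke_kg_k,\qquad e_k=y_k-p_k. \tag{2}$$

We call its rates *admissible* if, for some $\mu\in(0,1]$ and all $k$,

$$\mu\le\eta_k\le1/\mu,\qquad \eta_k\|g_k\|^2\le2-\mu. \tag{3}$$

Rules with momentum have the form

$$w_{k+1}=w_k+\eta_ke_kg_k+a_km_k,\qquad m_{k+1}=\beta_km_k+h_ke_kg_k. \tag{4}$$

**Tab. 1:** Learning rules of the form (4)

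| Rule | $\eta_k$ | $a_k$ | $\beta_k$ | $h_k$ |
|---|---|---|---|---|
| LMS | $\eta$ | 0 | 0 | 0 |
| Normalized LMS | $\eta/(\epsilon+g_k^\top g_k)$ | 0 | 0 | 0 |
| Heavy ball | $\eta$ | $\beta$ | $\beta$ | $\eta$ |
| Nesterov | $(1+\beta)\eta$ | $\beta^2$ | $\beta$ | $\eta$ |
| ADAM model of [1], with prescribed scalar rates $\nu_k$ | 0 | $\nu_k$ | $\beta$ | $1-\beta$ |

For given coefficients, each rule is a time-variant state-space system

$$\xi_{k+1}=A_k\xi_k+b_ky_k,\qquad p_k=c_k^\top\xi_k. \tag{5}$$

Let $\Phi(t,s)=A_{t-1}\cdots A_s$ and $\Phi(s,s)=I$. A trajectory with zero targets is a *free motion*. If $\xi_s=0$, then for any vector $\zeta$,

$$\max_{|y_k|\le1}\zeta^\top\xi_t=\sum_{k=s+1}^{t}|\zeta^\top\Phi(t,k)b_{k-1}|. \tag{6}$$

***Definition 1:*** The *gain* $\Gamma$ is the supremum of $\|\xi_t\|$ over all $t$ and all targets with $|y_k|\le1$, starting from $\xi_0=0$. The system is *BIBS stable* if $\Gamma<\infty$. □

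For system (5), the uniform boundedness principle shows that this holds exactly when every bounded target sequence gives a bounded state.

***Definition 2:*** A *hidden path* is a finite sequence $v_0=0,v_1,\dots,v_t$ such that

$$v_{k+1}=v_k+u_kg_k,\qquad |u_k|\le1,\qquad |g_k^\top v_k|\le1\qquad(0\le k<t). \tag{7}$$

It is *closed* if $v_t=0$. The *drift radius* $D\in[0,\infty]$ of the feature sequence is the supremum of $\|v_t\|$ over all hidden paths. □

Thus $D$ measures how far the weights can travel by bounded gradient steps without producing a large output. Three examples show how it is evaluated.

*Decaying features.* For $n=1$ and $g_k=1/(k+1)$, the choice $u_k=1$ gives $D=\infty$. This occurs although $|1-g_k^2|<1$ for every $k$.

*Persistent excitation.* Suppose $\sum_{j=k}^{k+N-1}g_jg_j^\top\succeq\gamma I$ for all $k$, with $\gamma>0$. A hidden path satisfies $|g_j^\top v_k|\le N$ for $k\le j<k+N\le t$. Hence $D\le N+\sqrt{N^3/\gamma}$.

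*A finite training set in any order.* As in [7], we use induction on dimension. Let $D_r$ be the supremum of the diameters of hidden-path segments whose features span at most $r$ dimensions, so $D_0=0$. Cut a segment with $r$-dimensional span $V$ into shortest consecutive blocks that span $V$, and a remainder. Each part has diameter at most $D_{r-1}+1$. Every point $v$ of a full block satisfies $|g^\top v|\le D_{r-1}+2$ on one of finitely many spanning sets of $V$, which bounds its component in $V$. Its component in $V^\perp$ is constant. Thus every $D_r$ is finite, and so is $D$.

## III. BIBS Stability of Non-Momentum Gradient Learnings

This section proves that hidden paths are the only obstruction to BIBS stability.

***Theorem 1:*** Rule (2) with admissible rates is BIBS stable if and only if $D<\infty$. In every dimension $n\le\infty$,

$$\mu D/2\le\Gamma\le\exp\!\big(C(\mu)(1+D)^9\big), \tag{8}$$

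and for $n<\infty$,

$$\Gamma\le C(n,\mu)(1+D)^{3n}. \tag{9}$$

The upper bounds also hold for rates that depend arbitrarily on the data. The lower bound holds for causal rates such that $\eta_k$ is continuous in $y_k$. □

Sufficiency is the difficult direction, because actual learning can produce large outputs and then does not follow a hidden path. We show that a large gain forces many nested output bursts, and that each burst uses a new dimension of the state space. The argument needs only the following noise-free property.

***Definition 3:*** System (5) is *nominally stable* with constant $M\ge1$ if, for all $s\le t$ and all $x$,

$$\|b_s\|\le M,\qquad\|\Phi(t,s)\|\le M,\qquad\sum_{k\ge s}\big(c_k^\top\Phi(k,s)x\big)^2\le M^2\|x\|^2. \tag{10}$$

In particular, $\|c_s\|\le M$. □

For $J=[s,t]$, consider the trajectories with $\xi_s=0$ and $|y_k|\le1$. Let $\Gamma(J)$ be the maximum of $\|\xi_k\|$ for $k\in J$, and let $P(J)$ be the maximum of $|p_k|$ for $s\le k<t$. Define the observation map by $O_{s,t}x=(c_k^\top\Phi(k,s)x)_{s\le k<t}$.

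***Lemma 1:*** Let (5) be nominally stable with constant $M$. Suppose that for some $K\ge1$ and all windows $J$,

$$\Gamma(J)\le K\max\{1,P(J)\}. \tag{11}$$

For an integer $r\ge1$, put $B_r=1280M^7((r+1)!)^2(2M^2)^{2r}$. If $\Gamma>(B_rK^3)^r$, then the state dimension exceeds $r$, and some window satisfies

$$\prod_{i=1}^r\sigma_i(O_{s,t})\ge\tfrac12(4KM^2)^{-r}. \tag{12}$$

In particular, $\Gamma\le(B_NK^3)^N$ if the state dimension is $N<\infty$. □

***Proof:*** Set

$$\varepsilon=\frac1{4K(r+1)!(2M^2)^r},\qquad Q=\frac{20M^6}{\varepsilon^2},\qquad G=4MQK=B_rK^3.$$

For $j=0,\dots,r$, we construct nested windows $J_j=[s_j,t_j]$, times $\tau_j\in J_j$, and vectors $\zeta_j$ with $\|\zeta_j\|\le M$ such that

$$\ell_j:=\sum_{k=s_j+1}^{\tau_j}|\zeta_j^\top\Phi(\tau_j,k)b_{k-1}|\ \ge\ \max\{\Gamma(J_j)/K,\ G^{r-j}\}. \tag{13}$$

To start, choose $J_0$ with $\Gamma(J_0)\ge G^r$. By (6), some $\tau_0$ and unit vector $\zeta_0$ give $\ell_0=\Gamma(J_0)$.

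*Step 1: normalization.* Suppose stage $j$ is given, and omit its index. Put $\tilde z_k=\Phi(\tau,k)^\top\zeta$, and assign to time $k$ the mass $|\tilde z_k^\top b_{k-1}|$. By (6), the total mass of $[s+1,k]$ is at most $\Gamma(J)\|\tilde z_k\|$. Let $k^*$ be the first time this total reaches $\ell/2$. Then $[k^*,\tau]$ has mass at least $\ell/2$, and $\|\tilde z_k\|\ge1/(2K)$ on it.

The numbers $N_k=\max_{k^*\le i\le k}\|\tilde z_i\|$ are nondecreasing and satisfy $N_k\le M^2$ and $N_k\le M\|\tilde z_k\|$. The conditions

$$2^{-i-1}M^2<N_k\le2^{-i}M^2,\qquad i=0,1,\dots,$$

therefore partition $[k^*,\tau]$ into intervals. For some $i$, the corresponding interval $I=[a,a']$ has mass at least $2^{-i-2}\ell$. Put $\rho=2^{-i}M^2$ and $z_k=\tilde z_k/\rho$. Then

$$\rho\ge\frac1{2K},\qquad\frac1{2M}\le\|z_k\|\le1\ \ (k\in I),\qquad\sum_{k\in I}|z_k^\top b_{k-1}|\ge\frac{\ell}{4M^2}. \tag{14}$$

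The free motion $x_k=\Phi(k,a)z_a/\|z_a\|^2$ satisfies

$$\|x_a\|\le2M,\qquad\|x_k\|\le2M^2,\qquad z_k^\top x_k=1\qquad(k\in I). \tag{15}$$

*Step 2: the next burst.* Let $j<r$. By (10) and (15), at most $4M^4/\varepsilon^2$ times in $I$ have $|c_k^\top x_k|>\varepsilon$. Removing them leaves at most $5M^4/\varepsilon^2$ intervals. Each term of the sum in (14) is at most $M$, so one remaining interval contributes at least $\ell_j/Q-M$ to that sum. Call it $J_{j+1}$.

We discard its first term and apply (6) with the vector $z_k$ at its right endpoint. Since $\ell_j\ge G$, this gives

$$\Gamma(J_{j+1})\ge\ell_j/Q-2M\ge\ell_j/(2Q)>K.$$

By (11), $P(J_{j+1})\ge\Gamma(J_{j+1})/K\ge\ell_j/G$. Choose a time $\tau_{j+1}$ at which $P(J_{j+1})$ is attained, and put $\zeta_{j+1}=c_{\tau_{j+1}}$. Then $\ell_{j+1}=P(J_{j+1})$, so (13) holds at stage $j+1$.

*Step 3: independence.* Write $I_j,\rho_j,z^j,x^j$ for the objects of stage $j$. Since $J_{j+1}\subset I_j\subset J_j$, a time $s\in I_r$ belongs to every $I_j$. Consider the matrix

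$$Z_{ji}=(z_s^j)^\top x_s^i,\qquad0\le i,j\le r.$$

Its diagonal entries equal one, and all entries have modulus at most $2M^2$. For $j>i$ we have $\tau_j\in J_{i+1}$, so

$$|Z_{ji}|=|c_{\tau_j}^\top x^i_{\tau_j}|/\rho_j\le2K\varepsilon.$$

Every nonidentity permutation uses an entry below the diagonal. Hence

$$|\det Z-1|\le(r+1)!(2M^2)^r\,2K\varepsilon=\tfrac12.$$

Thus $Z$ has rank $r+1$, and the state dimension exceeds $r$.

The same estimate holds after row and column $0$ are deleted. Therefore the $r\times r$ matrix with entries $c_{\tau_j}^\top\Phi(\tau_j,s)x_s^i$ has determinant at least $\frac12(2K)^{-r}$. It consists of $r$ rows of $O_{s,t_0}[x_s^1,\dots,x_s^r]$, necessarily distinct. By Hadamard's inequality, its determinant is at most $(2M^2)^r\prod_{i\le r}\sigma_i(O_{s,t_0})$. This proves (12). ∎

***Proof of Theorem 1:*** Given a hidden path, the targets $y_k=g_k^\top v_k+u_k/\eta_k$ produce $w_k=v_k$ and satisfy $|y_k|\le2/\mu$. If $\eta_k$ depends continuously on $y_k$, the intermediate value theorem solves $\eta_ke_k=u_k$ with $|e_k|\le1/\mu$. This proves the lower bound.

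For the upper bounds, we may freeze the rates at their realized values. Then $A_k=I-\eta_kg_kg_k^\top$, $b_k=\eta_kg_k$, and $c_k=g_k$. Moreover,

$$I-A_k^2=\kappa_kg_kg_k^\top,\qquad\kappa_k=\eta_k(2-\eta_k\|g_k\|^2)\in[\mu^2,\ 2\eta_k^2/\mu].$$

Fix $[s,t]$, and write $\Phi=\Phi(t,s)$ and $O=O_{s,t}$. Let $R$ map $(y_s,\dots,y_{t-1})$ to $w_t$ when $w_s=0$. Telescoping in both directions gives

$$\mu^2O^\top O\preceq I-\Phi^\top\Phi,\qquad I-\Phi\Phi^\top\preceq(2/\mu)RR^\top. \tag{16}$$

The system is therefore nominally stable with $M=1/\mu$.

If a trajectory from zero has $|y_k|,|p_k|\le1$, then $\mu w_k/2$ is a hidden path. By scaling, (11) holds with $K=\max\{1,2D/\mu\}$. Lemma 1 now gives (9).

It remains to remove the dimension. We use the standard error-energy inequality (cf. [13])

$$\|w_{k+1}\|^2-\|w_k\|^2\le\eta_k(2e_ky_k-\mu e_k^2).$$

Summing from $w_s=0$ and applying the Cauchy–Schwarz inequality gives $\|e\|_2\le2\mu^{-2}\|y\|_2$. Hence $\|p\|_2\le3\mu^{-2}\|y\|_2$.

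For $i\le t-s$, let $Y$ be the span of the first $i$ right singular vectors of $R$. The linear constraints $|y_k|\le1$ and $|p_k|\le1$ define a bounded polytope of dimension $i$ in $Y$. At a vertex $y$, at least $i$ constraints are active, so

$$i\le\|y\|_2^2+\|p\|_2^2\le10\mu^{-4}\|y\|_2^2.$$

On the other hand, $\sigma_i(R)\|y\|_2\le\|Ry\|\le K$. Thus $\sigma_i(R)^2\le10K^2/(\mu^4i)$.

The map $\Phi$ preserves the finite-dimensional span of the features in the window and is the identity on its orthogonal complement. Hence $\Phi^\top\Phi$ and $\Phi\Phi^\top$ have the same eigenvalues, and (16) yields

$$\sigma_i(O)^2\le\frac{20K^2}{\mu^7i},\qquad\prod_{i=1}^r\sigma_i(O)^2\le\Big(\frac{60K^2}{\mu^7r}\Big)^r.$$

Inequality (12) would make this product at least $(64K^2\mu^{-4})^{-r}$. That is impossible for $r=\lceil4000K^4\mu^{-11}\rceil$. Therefore $\Gamma\le(B_rK^3)^r$ for this $r$, and $\ln\Gamma\le C(\mu)r^2\ln r$ gives (8). ∎

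***Theorem 2:*** For all integers $n\ge1$ and $q\ge2$, there is a feature sequence in $\mathbb R^n$ with $D\le3q\sqrt n$ for which rule (2) with $\eta_k=1$ has $\Gamma\ge(q^3/22)^n$. □

The construction is in the Appendix. Letting $q\to\infty$ shows that the exponent in (9) is optimal for every $n$. Taking $q=4$ gives $\Gamma\ge\exp(n)\ge\exp(D^2/144)$, so a dimension-free bound must be at least exponential in $D^2$.

We next show that closed paths suffice in finite dimension. This will allow time to be reversed.

***Lemma 2:*** Let (5) have state dimension $N<\infty$ and be nominally stable with constant $M$. Suppose every trajectory that starts and ends at zero, with $|y_k|,|p_k|\le1$, stays in the ball of radius $H$. Then (11) holds with $K=(N+1)(M^2+2MH)$. □

***Proof:*** Let $J=[s,t]$. We may assume $\gamma=\Gamma(J)>(N+1)M^2$. By (6), there are $\tau\in J$ and a unit vector $\zeta$ such that $z_k=\Phi(\tau,k)^\top\zeta$ satisfies $\sum_{k=s}^{\tau-1}|z_{k+1}^\top b_k|=\gamma$. Each term is at most $M^2$. Hence there are $N+1$ disjoint consecutive blocks, each contributing at least $\gamma/(N+1)-M^2$.

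For each block, take the target $\operatorname{sign}(z_{k+1}^\top b_k)$ on that block and zero elsewhere. The $N+1$ resulting states at time $\tau$ are linearly dependent. Some combination of these targets, with largest coefficient of modulus one, therefore gives $\xi_s=\xi_\tau=0$. By scaling, this trajectory satisfies $\|\xi_k\|\le H\max\{1,P(J)\}$.

We have $z_{k+1}^\top\xi_{k+1}-z_k^\top\xi_k=z_{k+1}^\top b_ky_k$. Summing over the block with the largest coefficient gives

$$\gamma/(N+1)-M^2\le2MH\max\{1,P(J)\}.\quad∎$$

***Corollary 1:*** Let $n<\infty$ and $D=\infty$. There is one unbounded weight sequence that every admissible rule (2), with rates as in the lower bound of Theorem 1, produces from suitable targets with $y_k\to0$, $p_k\to0$, and $e_k\to0$. □

***Proof:*** For $\eta_k=1$ the gain is infinite. It remains infinite after the first $s$ samples are deleted, since they contribute at most $s$ to it. By Lemmas 1 and 2, after any time there are arbitrarily large trajectories from zero to zero with $|y_k|,|p_k|\le1$.

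Choose such trajectories on successive disjoint windows, the $j$th reaching norm $j^2$, and divide the $j$th by $j$. Together they form an unbounded sequence $v_{k+1}=v_k+u_kg_k$ with $u_k\to0$ and $g_k^\top v_k\to0$. Each rule reproduces it as in the first paragraph of the proof of Theorem 1. ∎

Thus, whenever bounded targets can make the weights unbounded, they can do so while the error tends to zero.

## IV. Connections to Weight Convergence, Momentum, and BIBO Stability

Let $n<\infty$. Consider (4) with prescribed bounded coefficients such that $|\beta_s\cdots\beta_{t-1}|\le L\theta^{t-s}$ for some $L$ and $\theta<1$. Define

$$l_k=\sum_{j\ge k}a_j\beta_k\cdots\beta_{j-1},\qquad\alpha_k=\eta_k+h_kl_{k+1}. \tag{17}$$

Here $\alpha_k$ is the total rate with which gradient $k$ eventually enters the weights. We assume $\inf_k|\alpha_k|>0$, but no smallness of the rates.

The substitution $v_k=w_k+l_km_k$, familiar from heavy-ball analysis [14], turns (4) into

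$$v_{k+1}=v_k+\alpha_ke_kg_k,\qquad m_{k+1}=\beta_km_k+h_ke_kg_k,\qquad p_k=g_k^\top(\alpha_k'v_k+h_k'm_k), \tag{18}$$

with $\alpha'_k=1$ and $h'_k=-l_k$. This is (5) with $\xi=(v,m)$ and

$$b_k=(\alpha_kg_k,h_kg_k),\qquad c_k=(\alpha'_kg_k,h'_kg_k),\qquad A_k=F_k-b_kc_k^\top,\qquad F_k=\operatorname{diag}(I,\beta_kI).$$

Bounded weights and targets give bounded errors and momenta. BIBS stability of (18) is therefore the same as BIBS stability of the weights.

***Definition 4:*** Learning is *uniformly absolutely convergent* if

$$\Lambda:=\sup_{s\ge0,\ \|x\|\le1}\ \sum_{k\ge s}|c_k^\top\Phi(k,s)x|<\infty.\quad□ \tag{19}$$

For realizable targets $y_k=g_k^\top w^*$, this says that $\sum|e_k|$ is bounded by a fixed multiple of the initial state error, whatever the starting time. The weights then converge along a path of finite length.

***Theorem 3:*** For every rule (4) under the above assumptions, the following are equivalent:

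(a) the rule is BIBS stable;

(b) learning is uniformly absolutely convergent;

(c) the rule is nominally stable and $D<\infty$. □

***Proof:*** We treat all systems (18) with bounded coefficients, the stated decay of the products of $\beta_k$, and $|\alpha_k|,|\alpha'_k|$ bounded away from zero. The horizon may be finite, in which case Lemmas 1 and 2 apply unchanged. Constants $C$ depend only on $n$ and these coefficient bounds. We use three facts.

(i) $\|\Phi(t,s)\|\le C(1+\Gamma)$. Starting from $x$ at time $s$, the targets $y_k=c_k^\top F_{k-1}\cdots F_sx$ give $e_k=0$ and have modulus at most $C\|x\|$. Hence $\Phi(t,s)x$ differs from $F_{t-1}\cdots F_sx$ by at most $C\Gamma\|x\|$.

(ii) $D\le C\Gamma$. A hidden path is reproduced in the $v$ component by the targets $y_k=p_k+u_k/\alpha_k$. Then $e_k$, $m_k$, $p_k$, and $y_k$ are successively bounded by constants.

(iii) On a trajectory from zero with $|y_k|,|p_k|\le1$, we have $\|m_k\|\le C$, and $v_k/C$ is a hidden path. Indeed, $|e_k|\le2$ bounds $m_k$, and the last equation of (18) then bounds $g_k^\top v_k$.

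If (c) holds, fact (iii) gives (11) with $K=C(1+D)$. Lemma 1 then gives (a).

To compare (a) and (b), fix a horizon $T$ and form the dual system

$$\hat A_k=A_{T-1-k}^\top,\qquad\hat b_k=c_{T-1-k},\qquad\hat c_k=b_{T-1-k}.$$

It again has the form (18), with the features reversed and the primed and unprimed coefficients exchanged. By (6), on this horizon $\hat\Gamma=\Lambda$ and $\hat\Lambda=\Gamma$. Fact (i) and $\hat\Lambda=\Gamma$ show that the dual is nominally stable with $M=C(1+\Gamma)$.

A closed hidden path, reversed in time and halved, is a closed hidden path for the reversed features. This holds because (7) implies $|g_k^\top v_{k+1}|\le2$. Apply (iii) to the dual, reverse the resulting path, and apply (ii) to the original system. It follows that the dual satisfies the hypothesis of Lemma 2 with $H=C(1+\Gamma)$.

Lemmas 2 and 1 give $\Lambda=\hat\Gamma\le f(\Gamma)$ for a finite nondecreasing function $f$ independent of $T$. The same argument applied to the dual gives $\Gamma\le f(\Lambda)$. Letting $T\to\infty$ proves that (a) and (b) are equivalent. Together with (i) and (ii), they imply (c). ∎

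***Corollary 2:*** Let $n<\infty$, $0<\beta<1$, and $0<\eta<2(1-\beta)^2/(1+\beta)$. The heavy-ball and Nesterov rules are BIBS stable if and only if $D<\infty$. In particular, they are BIBS stable on any finite training set in any order. □

***Proof:*** The Appendix shows that these rules are nominally stable for every feature sequence, so Theorem 3 applies. ∎

In contrast, bounded-input bounded-output (BIBO) stability does depend on the learning rate. Take $n=1$ and concatenate, for $T=1,2,\dots$, the feature blocks

$$T^{-1/2},\ (T-1)^{-1/2},\ \dots,\ 1.$$

Let $w_0=0$ and $|y_k|\le1$. For $\eta=1$, each block starts with $|w|\le1$. Just before the feature $i^{-1/2}$,

$$|w|\le1+\sum_{j>i}\frac{i}{(j-1)\sqrt j}\le1+3\sqrt i,$$

so every output has modulus at most $4$. For $\eta=1/2$ and $y_k=1$, the last output of block $T$ is at least

$$\frac12\sum_{j=2}^Tj^{-1/2}\prod_{i=2}^{j-1}\Big(1-\frac1{2i}\Big)\ge\frac12\sum_{j=2}^T\frac1j,$$

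where we used $1-x/2\ge\sqrt{1-x}$. These outputs are unbounded.

## V. Consequences for Real-Time Learning

Corollary 1 shows that small errors cannot certify bounded weights. The proposal in [1] was to monitor Frobenius norms and windowed products of update matrices. We obtain an exact test by letting these norms choose the windows and accumulating a different quantity within them.

***Definition 5:*** For $n<\infty$, the *drift monitor* has channels $i=1,\dots,n$, each initialized with $X_i=I$ and $\lambda_i=0$. At sample $k$, each channel performs

$$\lambda_i\leftarrow\lambda_i+\|X_i^\top g_k\|,\qquad X_i\leftarrow X_i-g_kg_k^\top X_i. \tag{20}$$

It then resets to $X_i=I$ and $\lambda_i=0$ if $\|X_i\|_F^2\le n-i+\frac12$. The *reading* $S_t$ is the largest value taken by any $\lambda_i$ during the first $t$ samples. □

The monitor stores $O(n^3)$ numbers and uses $O(n^3)$ operations per sample. It needs neither the targets nor the learning rates.

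***Theorem 4:*** The reading is bounded if and only if $D<\infty$. Moreover, every rule (2) with admissible rates satisfies, at every time $t\ge1$,

$$\|w_t\|\le\|w_0\|+C(n,\mu)(1+S_t)^{3n}\max_{k<t}|y_k|.\quad□ \tag{21}$$

***Proof:*** Here $\Phi$ and $\Lambda$ refer to rule (2) with $\eta_k=1$. Put $S=\sup_tS_t$. We first prove

$$S/n\le\Lambda\le C(n)(1+S). \tag{22}$$

The left inequality follows by bounding $\|X_i^\top g_k\|$ by the sum of the moduli of its coordinates.

For the right inequality, put $E(s,t)=n-\|\Phi(t,s)\|_F^2$. All factors are contractions, so $E$ is monotone under inclusion of windows. Call $\sum|g_k^\top x_k|$ the *cost* of a free motion $x_k$. Let $\Lambda_i$ be the supremum of the costs of unit-initial-norm motions over windows with $E<i-\frac12$. Then $\Lambda_{n+1}=\Lambda$. With $\Lambda_0=0$, it suffices to show

$$\Lambda_{i+1}\le C(n)(\Lambda_i+1+S),\qquad0\le i\le n. \tag{23}$$

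Fix $[s,t]$ with $E(s,t)<i+\frac12$, and suppose first that $i<n$. Consecutive resets of channel $i+1$ enclose a window with $E\ge i+\frac12$, so at most one reset occurs in $(s,t]$. We treat separately the sample that triggers it and the two sides of that sample. At the price of a factor two and an additive one, we may thus assume that no reset occurs in $(s,t]$.

Let $r\le s$ be the last reset time, counting $0$ as one. Then $\|\Phi(t,r)\|_F^2>n-i-\frac12$, and therefore

$$\sigma_{n-i}(\Phi(t,r))^2\ge1/(2n).$$

Let $U$ be the span of the first $n-i$ right singular vectors of $\Phi(t,r)$, and put $U_k=\Phi(k,r)U$. A motion starting from a unit vector of $U_k$ comes from a vector of norm at most $\sqrt{2n}$ at time $r$. Its cost up to time $t$ is thus at most $S'=\sqrt{2n}\,S$. This proves (23) for $i=0$. For $i=n$, take $U_k=\{0\}$.

For $i\ge1$, cut $[s,t]$ into shortest consecutive pieces with $E\ge i-\frac12$, and a remainder. On each part, a motion of unit initial norm costs at most $\Lambda_i+1$. Call a full piece $[a,a']$ *good* if

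$$\|\Phi(a',a)|_{U_a}\|_F^2\ge n-i-\tfrac14,$$

and *bad* otherwise. On a good piece, the restriction to $U_a^\perp$ has squared Frobenius norm at most $3/4$.

On a bad piece, squared volume in $U_a$ is multiplied by at most $\exp(-1/4)$, since $\sigma^2\le\exp(\sigma^2-1)$. No part of the window increases volume, and the total factor from $r$ to $t$ is at least $(2n)^{-n}$. Hence at most $4n\ln(2n)$ pieces are bad.

Now take a motion of unit initial norm. Let $d_j$ be its component orthogonal to $U_k$ at the start of part $j$. The norms $\|d_j\|$ do not increase, and they contract by $\sqrt3/2$ across each good piece. Thus

$$\sum_j\|d_j\|\le4n\ln(2n)+8.$$

The initial component in $U_s$ costs at most $S'$. The vector $d_j$ costs at most $(\Lambda_i+1)\|d_j\|$ during its part. Its image then splits into $d_{j+1}$ and a vector in $U_k$, whose entire remaining cost is at most $S'\|d_j\|$. Summing proves (23), and hence (22).

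By Theorems 3 and 1, $\Lambda<\infty$ if and only if $D<\infty$. This proves the first assertion.

For (21), replace $g_k$ by zero for $k\ge t$, so that $S=S_t$. On the reversed features, the rule with unit rate has gain $\Lambda$. By path reversal and the lower bound in (8), every closed hidden path stays within radius $4\Lambda$. Each admissible rule, with its rates frozen, therefore satisfies Lemma 2 with $H=8\Lambda/\mu$. Lemma 1 and (22) bound its gain by $C(n,\mu)(1+S_t)^{3n}$. The initial weights contribute at most $\|w_0\|$. ∎

## VI. Conclusions

For admissible scalar learning rates, BIBS stability is a property of the feature sequence alone: it holds exactly when the drift radius is finite. Normalizing or adapting the rate within the admissible range cannot remove worst-case drift. For finitely many weights, the same condition governs nominally stable momentum rules, characterizes uniform absolute convergence, and is detected by a fixed-memory monitor.

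The exponent $3n$ is optimal, but the accompanying constants are large and have not been optimized. The results do not cover matrix-valued adaptive rates, as used by recursive least squares and coordinatewise ADAM.

## Appendix

***Proof of Theorem 2:*** Let $\iota_1,\dots,\iota_n$ be the standard basis. Put $\iota_0=0$, $\delta=q^{-3}$, and $f_j=(\iota_{j-1}+\delta\iota_j)/2$. Let $W_0$ be the empty list, and define

$$W_j=\Big((W_{j-1},\ f_j,\ \iota_{j-1})^{q^4},\ \iota_j/q\Big)^{q^2}, \tag{24}$$

where powers denote repetition. The feature sequence is $W_n$ followed by zeros.

Consider coordinate $j$ of a hidden path. Immediately after a feature $\iota_j$ or $\iota_j/q$, its modulus is at most $q+1$. A stretch without these two features contains at most $q^4$ copies of $f_j$ and one copy of $f_{j+1}$. These change the coordinate by at most $q/2+1/2$, and no other feature changes it. Every coordinate is therefore bounded by $3q$, so $D\le3q\sqrt n$.

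We show by induction that targets in $[-1,1]$ along $W_j$ can move the first $j$ coordinates from zero to $G_j\iota_j$, with $G_j\ge(q^3/22)^j$. The other coordinates neither change nor affect the outputs along $W_j$.

For $j\ge2$, use the negatives of the previous targets on each copy of $W_{j-1}$, and zero targets elsewhere. Each $f_j$ changes coordinate $j$ by

$$x\mapsto(1-\delta^2/4)x+\delta G_{j-1}/4.$$

The following $\iota_{j-1}$ resets coordinate $j-1$ to zero. For $j=1$, the target $1/2$ at $f_1$, with zero targets elsewhere, gives the same formula with $G_0=1$. Each $\iota_j/q$ multiplies $x$ by $1-q^{-2}$. Since $f_j$ occurs $q^6$ times,

$$G_j\ge q^6\,\frac{\delta G_{j-1}}4\Big(1-\frac{\delta^2}4\Big)^{q^6}(1-q^{-2})^{q^2}\ge\frac{q^3}4\cdot\frac34\cdot\frac14\,G_{j-1}\ge\frac{q^3}{22}G_{j-1}.\quad∎$$

***Nominal stability in Corollary 2:*** Both rules have $\alpha=\eta/(1-\beta)$ and $h=\alpha(1-\beta)$. The heavy-ball rule has $l=\beta/(1-\beta)$, and the Nesterov rule has $l=\beta^2/(1-\beta)$.

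On a free motion, $g_k^\top v_k=-e_k+l\,g_k^\top m_k$. Hence

$$\|v_{k+1}\|^2-\|v_k\|^2\le-\alpha(2-\alpha)e_k^2+l\|m_k\|^2+l\alpha^2e_k^2.$$

By convexity,

$$\|m_{k+1}\|^2\le\beta\|m_k\|^2+(1-\beta)\alpha^2e_k^2.$$

Thus $V_k=\|v_k\|^2+\frac l{1-\beta}\|m_k\|^2$ satisfies

$$V_{k+1}-V_k\le-\alpha\big(2-\alpha(1+2l)\big)e_k^2. \tag{25}$$

The assumption on $\eta$ gives $\alpha(1+2l)<2$ for both rules. Since $e_k=-p_k$ on a free motion, summing (25) proves (10). ∎
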